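# Model-Robust Fixed-Effects Analysis of Longitudinal Cluster Trials: A Complete Classification of Links and an Optimal Logistic Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines the link functions $g$ for which a stepped-wedge or parallel-with-baseline cluster trial can be analyzed with two guarantees at once: validity under randomization when the fixed-effects model is arbitrarily misspecified, and validity under time-invariant confounding when its mean is correct. The answer covers all estimators and all fixed cluster sizes, and depends only on $1/g'$. The average treatment effect can be recovered if and only if $1/g'$ is affine, which gives the identity and log links. A positively weighted average effect can be recovered if and only if $1/g'$ is a polynomial of degree at most two. These are the canonical links of the six Morris families, including the logit. For every other link, a randomized trial of a beneficial treatment can have the same data distribution as a confounded trial of a harmful one. One generalization of the within-transformation gives consistent and asymptotically normal estimators for all six links. For the logit, with $n$ baseline individuals and secular log odds ratio $\delta$, its weights are $1\pm|\tanh(\delta/2)|^n$. We prove that no weights closer to uniform are possible, and that the estimator is locally efficient in parallel-with-baseline designs. An exact example shows that constant-effect log-link g-computation, recently reported to have both guarantees, does not.

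## 1 Introduction

### 1.1 Two guarantees in longitudinal cluster trials

Stepped-wedge (SW) and parallel-with-baseline (PB) designs observe each cluster before it receives treatment. They are run both as cluster randomized trials (CRTs) and as cluster quasi-experimental trials (CQTs). An analyst would like one procedure for both settings. If the rollout was randomized, the procedure should need no outcome model. If it was not, cluster intercepts should remove time-invariant confounding.

The second guarantee depends on the scale on which the intercepts act. For binary outcomes the customary scale is the logit. A linear analysis is not a substitute, since it can give the wrong sign when confounding acts on that scale (Davezies et al., 2021). We therefore ask on which scales the two guarantees are compatible.

### 1.2 Linear versus nonlinear fixed-effects regression

Wang et al. (2024) studied the first guarantee for linear mixed models and generalized estimating equations in SW-CRTs. Arkhangelsky and Imbens (2022) and Arkhangelsky et al. (2024) constructed panel estimators that are valid under either an assignment model or an additive outcome model. Lee and Li (2026) proposed fixed-effects regression as a way to obtain both guarantees in cluster trials. They considered the identity and log links, for which the intercepts can be eliminated under a mean model alone (Wooldridge, 1999). Their work leaves open what is possible for the logit, or for any other link.

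The literature on binary panels addresses the second guarantee under a correctly specified likelihood. With two observations and bounded covariates, only the logistic distribution always identifies the slope (Chamberlain, 2010). Further distributions can do so in longer panels (Davezies et al., 2023). Average effects are generally only partially identified, even for the logit (Chernozhukov et al., 2013; Davezies et al., 2021), although they can be estimated with a bias that decays exponentially in the panel length (Beyhum et al., 2026). These results do not cover randomized trials in which the likelihood is wrong.

This article makes four contributions. First, we classify all links according to whether any procedure with both guarantees can recover the average effect, a positively weighted effect, or only the direction of the effect. The last two classes coincide, and consist of the canonical links of the quadratic-variance families of Morris (1982). Second, we construct one estimator for that whole class. It allows covariates, informative cluster sizes and unrestricted treatment effect heterogeneity. Third, we show that for the logit its weights are the unique closest to uniform, and that its variance is optimal in PB designs. Fourth, we correct the log-link result of Lee and Li (2026). All theorems are proved in the Supplementary Materials.

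## 2 Notation and Assumptions

There are $m$ clusters and $J$ periods. Cluster $i$ starts treatment in period $Z_i\in\{2,\dots,J,\infty\}$, where $\infty$ means never. In period $j$ it enrolls $N_{ij}$ individuals with covariates $X_{ijk}$. Sizes and covariates are unaffected by treatment. We write $Y_{ijk}(z)$ for the potential outcome under start period $z$, and $Y_{ijk}(0)$ for the untreated outcome. Outcomes are bounded and scaled to lie in $[0,1]$.

Fix a sequence $z$ and a period $j\ge z$ with $P(Z=z)>0$ and $P(Z>j)>0$. Let $E_1$ and $E_0$ denote expectation given $Z=z$ and given $Z>j$, respectively. We drop the subscripts $i$ and $j$, so that the outcomes in the target period are $Y_1,\dots,Y_N$. A bar denotes an average over $k=1,\dots,N$.

The untreated outcomes before period $z$ are divided into blocks, by a rule depending only on sizes and covariates. Members of a block share a period and a covariate value. The block means $R=(R_1,\dots,R_n)$ are observed in both groups. Blocks may be single individuals or, without individual covariates, whole cluster-periods.

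A link is a continuously differentiable function $g$ on an open interval $I\subset(0,1)$, with $g'>0$. Define
$$h=g^{-1},\qquad v=1/g',\qquad f_\delta(x)=h\{g(x)+\delta\}.$$
Thus $f_\delta(x)$ is the mean obtained from $x$ by adding $\delta$ to the linear predictor, and $\partial_\delta f_\delta=v(f_\delta)$. For a canonical link, $v$ is the variance function. Write $\theta^\top Q_l$ and $\theta^\top Q_k^*$ for the period effect plus covariate effect of block $l$ and of target individual $k$. The period effects are denoted by $\beta_1,\dots,\beta_J$.

**A1.** (*Super-population sampling*) Clusters are independent and identically distributed. Sizes are positive and bounded, and covariates are bounded.

**A2.** (*No anticipation*) Before treatment starts, potential outcomes equal the untreated outcomes.

**A3.** (*Randomization*) $Z$ is independent of the sizes, covariates and potential outcomes.

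**A4.** (*Fixed-effects mean model*) There is a cluster intercept $\alpha$ such that, with $\mathcal F$ generated by $\alpha$, $Z$, the sizes and the covariates,
$$E[R_l\mid\mathcal F,R_1,\dots,R_{l-1}]=h(\alpha+\theta^\top Q_l),\qquad E[Y_k(0)\mid\mathcal F,R]=h(\alpha+\theta^\top Q^*_k).$$

We maintain A1 and A2, and suppose that at least one of A3 and A4 holds. Assumption A4 leaves free the dependence of $\alpha$ on $Z$, sizes and covariates. It permits arbitrary correlation within a block and within the target period. It places no restriction on treated outcomes.

## 3 Treatment effect estimands and levels of robustness

For bounded positive weights $W_k$ that depend only on $R$, sizes and covariates, define
$$\Delta^W=\frac{E_1\left[N^{-1}\sum_k W_k\{Y_k(z)-Y_k(0)\}\right]}{E_1[\bar W]}.\tag{1}$$
This is a model-free convex average of individual causal effects. As with overlap weighting (Li et al., 2018), the weights define the target population.

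Constant weights give the average effect $\Delta=E_1[\bar Y(z)-\bar Y(0)]$. Under randomization and non-informative enrollment, this is the estimand $\Delta_j(j-z+1)$ of Lee and Li (2026). In a CQT, it is the effect among the clusters that follow sequence $z$.

For the classification, fix a design, constant cluster-period sizes and a choice of blocks, with no covariates. Let $\mathcal M_b$ contain the laws satisfying A3, together with those satisfying A4 with $|\beta_j-\beta_{j'}|\le b$ for all $j'<z$. Call a law *beneficial* if $Y_k(z)\ge Y_k(0)$ almost surely for every $k$ and $\Delta>0$. Call it *harmful* if both inequalities are reversed. The link is:

- *average-robust* if, for some $b>0$, laws in $\mathcal M_b$ with the same observed-data distribution have the same $\Delta$;
- *weight-robust* if, for some $b>0$, each observed-data distribution admits a weight $W(R)$ such that all laws in $\mathcal M_b$ generating it have the same $\Delta^W$;
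- *sign-robust* if, for some $b>0$, no observed-data distribution is generated by both a beneficial and a harmful law in $\mathcal M_b$.

Each property implies the next. Since they concern identification, their failure applies to every estimator and any number of clusters.

## 4 The classification of model-robust links

Call $v$ *nowhere algebraic* if there is no nonzero polynomial $F$ for which $F\{x,v(x)\}$ vanishes on an interval.

**Theorem 1.** *For every design, target $(z,j)$, choice of sizes and choice of blocks as in Section 3, the following hold.*

*(a) The link is sign-robust if and only if it is weight-robust, if and only if $v$ is a polynomial of degree at most two.*

*(b) The link is average-robust if and only if $v$ is a polynomial of degree at most one.*

*(c) Suppose $v$ is not a polynomial of degree at most two. For each $b>0$ and all sufficiently small $\epsilon>0$, there are two binary-outcome trials in $\mathcal M_b$, both satisfying A4, with the same observed-data distribution:*

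- *The first is randomized and beneficial. Treatment in sequence $z$ adds $\epsilon$ to the linear predictor, and observed outcomes are independent given $(\alpha,Z)$.*
- *The second is confounded and harmful. Treatment in sequence $z$ subtracts $\epsilon$, and the law of the observed outcomes given $(\alpha,Z)$ is within $O(\epsilon)$ of independence in total variation.*

*If $v$ is nowhere algebraic, conditional independence can be made exact in the second trial as well.*

Up to affine changes of the outcome and of the link, there are six links with $v$ of degree at most two. They are the canonical links of the six families of Morris (1982).

| $g(x)$ | $v(x)$ | Morris family | Recoverable with both guarantees |
|---|---|---|---|
| $x$ | $1$ | normal | average effect |
| $\log x$ | $x$ | Poisson | average effect |
| $\log\{x/(1-x)\}$ | $x-x^2$ | binomial | weighted effect |
| $\log\{x/(1+x)\}$ | $x+x^2$ | negative binomial | weighted effect |
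| $-1/x$ | $x^2$ | gamma | weighted effect |
| $\arctan x$ | $1+x^2$ | hyperbolic secant | weighted effect |
| any other link | | | not even the sign |

No exponential family is assumed in Theorem 1. The list arises because sign-robustness forces the maps $f_\delta$ to be rational of bounded degree. They compose as a group, so their degree must be one, and the generator $v$ must then be quadratic. The moment-matching step adapts an argument of Chamberlain (2010).

The last sentence of the theorem covers the probit and complementary log-log links. For the former, $v(x)\sim x\{2\log(1/x)\}^{1/2}$ at zero. For the latter, $v(x)=-(1-x)\log(1-x)$. Both functions are analytic on $(0,1)$, so a local algebraic relation would hold throughout. This is impossible, because an algebraic function is asymptotic to a constant times a power at each endpoint.

Lee and Li (2026) also emphasize that cluster intercepts absorb individual-level confounding. That property has an exact boundary.

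**Corollary 1.** *Replace A4 by the following cross-sectional model. Given $Z$ and a cluster-specific distribution $H$, individuals are independent, each has an unobserved intercept $a\sim H$, and an individual in period $j'$ has untreated mean $h(a+\beta_{j'})$. Then the three levels of robustness coincide, and hold if and only if $v$ is affine.*

## 5 Asymptotic properties of the generalized within estimator

We now allow covariates and random sizes. Let $v(x)=v_0+v_1x+v_2x^2$ and $\kappa=v_1^2/4-v_0v_2$, and define
$$v(r,y)=v_0+v_1\frac{r+y}{2}+v_2ry,\qquad \tau(\delta)=\frac{\tanh(\sqrt\kappa\,\delta)}{\sqrt\kappa}.$$
If $\kappa=0$, read $\tau(\delta)=\delta$. If $\kappa<0$, read $\tau(\delta)=\tan(\sqrt{|\kappa|}\,\delta)/\sqrt{|\kappa|}$ on the branch through zero. Call $\delta$ *admissible* if $|\tau(\delta)|\max_{[0,1]}|v'|<2$. The admissible values form an interval around zero. For the identity, log and logit links, this interval is the whole line.

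The analogue of a before-and-after difference is
$$e(r,y;\delta)=y-r-\tau(\delta)\,v(r,y).\tag{2}$$
For the logit, (2) is proportional to the Mantel–Haenszel (1959) residual, and appears in hyperbolic form in Kitazawa (2012). The function $v(r,y)$ is the polarization used to discretize quadratic differential equations by Kahan and Li (1997).

We combine these differences across blocks. Put
$$D_{kl}=Q_k^*-Q_l,\qquad \delta_{kl}=\theta^\top D_{kl},\qquad C_{kl}=\tfrac12\tau(\delta_{kl})\,v'(R_l),$$
and define
$$\Psi_k(y)=\sum_{l=1}^n e(R_l,y;\delta_{kl})\int_0^1\prod_{l'\ne l}(1-s+sC_{kl'})\,ds,\qquad W_k=1-\prod_{l=1}^nC_{kl}.\tag{3}$$

**Lemma 1.** *Suppose all $\delta_{kl}$ are admissible.*

*(a) $W_k>0$, and $\Psi_k(y)-\Psi_k(y')=W_k(y-y')$ for all $y,y'$.*

*(b) Under A4, at the true $\theta$, both $e\{R_l,Y_k(0);\delta_{kl}\}$ and $\Psi_k\{Y_k(0)\}$ have mean zero given $\mathcal F$. Moreover, $E[v\{R_l,Y_k(0)\}\mid\mathcal F]>0$.*

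Part (b) eliminates the intercept, as in functional differencing (Bonhomme, 2012). Part (a) keeps the transformed outcome affine in the target outcome, with a positive slope unaffected by treatment. This is what preserves validity under randomization. For the identity link, $\Psi_k$ subtracts the adjusted pre-treatment mean. For the logit, (3) is related to the geometric series in the two-coin algorithm of Gonçalves et al. (2017).

Estimate $\theta$ by solving $\sum_{i:Z_i>j}\xi_i(\theta)=0$. Our default choice is
$$\xi(\theta)=\frac1{nN}\sum_{k,l}D_{kl}\,e(R_l,Y_k;\theta^\top D_{kl}),\tag{4}$$
with redundant coordinates of $\theta$ removed. For the logit, this is pairwise conditional logistic regression (Liang, 1987). Write $\bar\Psi=N^{-1}\sum_k\Psi_k(Y_k)$. The *generalized within estimator* is
$$\hat\Delta=\frac{\sum_{i:Z_i=z}\bar\Psi_i}{\sum_{i:Z_i=z}\bar W_i}-\frac{\sum_{i:Z_i>j}\bar\Psi_i}{\sum_{i:Z_i>j}\bar W_i},\tag{5}$$
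evaluated at $\hat\theta$. It is the last component of the M-estimator of $(\theta,a,\Delta^W)$ with estimating function
$$\psi=\Big(1\{Z>j\}\,\xi,\ \ 1\{Z>j\}(\bar\Psi-a\bar W),\ \ 1\{Z=z\}\{\bar\Psi-(a+\Delta^W)\bar W\}\Big).\tag{6}$$
Let $\hat V/m$ be its cluster sandwich variance estimator.

We use the following standard regularity conditions:

1. The parameter $\theta$ ranges over a compact convex set on which the $\delta_{kl}$ remain in a compact set of admissible values.
2. The function $\xi$ and its first two derivatives are bounded and continuous in $\theta$.
3. The equation $E_0\xi=0$ has a unique root $\underline\theta$, which is interior and has nonsingular derivative. Under A4, this root is the true $\theta$.

For (4) under A4, condition 3 is automatic if the true $\theta$ is interior and $E_0\sum_{k,l}D_{kl}D_{kl}^\top$ is nonsingular (Appendix B).

**Theorem 2.** *Let $v$ be a polynomial of degree at most two. Assume A1, A2, the regularity conditions, and either (i) A3 or (ii) A4. Let $W$ be the weights (3) at $\underline\theta$. Then $\hat\Delta\to\Delta^W$ in probability. If the limiting variance is positive, then*
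$$\hat V^{-1/2}m^{1/2}(\hat\Delta-\Delta^W)\xrightarrow{d}N(0,1).$$

Theorem 2 holds with bounded cluster sizes and assumes no treatment effect structure. Stacking (6) over targets $(z,j)$ gives joint inference for averages over periods or exposure durations. If $v$ is affine and the $\delta_{kl}$ and $n$ are nonrandom and common to all $k$, the weights are constant and $\Delta^W=\Delta$.

## 6 Beyond the identity and log links: the logit

Consider binary outcomes, single-individual blocks, constant sizes and no covariates. Let $\delta_l$ be the difference in period effects between period $j$ and the period of $R_l$. With $t_l=\tanh(\delta_l/2)$, the weight becomes
$$W=1-\prod_{l=1}^n t_l(1-2R_l)\in\{1-\rho,\,1+\rho\},\qquad \rho=\prod_{l=1}^n|t_l|.\tag{7}$$
With a single baseline period, (4) has the closed-form solution
$$e^{\hat\delta}=\frac{\sum_{i:Z_i>j}\bar Y_i(1-\bar R_i)}{\sum_{i:Z_i>j}\bar R_i(1-\bar Y_i)},$$
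where $\bar R_i$ is the baseline proportion. The regularity conditions then require only that both summands have positive expectation.

Theorem 1 shows that some weighting is unavoidable. The next theorem gives the exact amount.

**Theorem 3.** *In this setting, suppose every $\delta_l\ne0$.*

*(a) $|\Delta^W-\Delta|\le2\rho$.*

*(b) Suppose A4 holds and $\alpha$ has infinite support given $Z=z$. Let $W'(R)$ be any positive weight for which $\Delta^{W'}$ is identified under A4, even with $\theta$ known. Then*
$$\frac{\max W'}{\min W'}\ge\frac{1+\rho}{1-\rho},$$
*with equality if and only if $W'$ is proportional to (7).*

*(c) In a PB design, suppose that A3 and A4 both hold, that $\alpha$ has infinite support in each arm, and that the observed law is invariant to relabeling the baseline individuals. Define $\underline\theta$ by (4). Then $\hat\Delta$ has the smallest asymptotic variance among estimators of $\Delta^W$ that are regular and asymptotically linear both in the model defined by A3 and in the model defined by A4.*

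If some $\delta_l=0$, then $W=1$ and no weighting is needed. Otherwise the weighting is usually negligible. A secular odds ratio of $2$ gives $\rho=3^{-n}$, which is $1.7\times10^{-5}$ for ten baseline individuals. An odds ratio of $4$ gives $\rho=0.6^n$, which is $3.7\times10^{-5}$ for twenty. Thus, although the average effect is only partially identified, a causal estimand with almost uniform weights is exactly identified with both guarantees.

Single-individual blocks exclude cluster-period random effects before treatment, whereas many trial models include them on the logit scale. Taking $\xi=\bar\Psi$ in place of (4) accommodates them up to an error of order $\rho$.

**Proposition 1.** *Let $z=2$. Suppose that:*

- *there are latent risks $x$ and $x^*$ with the same distribution given $Z$;*
- *given $(x,x^*,Z)$, the $R_l$ are independent Bernoulli$(x)$, and $E[Y_k(0)\mid x,x^*,Z,R]=f_\beta(x^*)$;*
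- *the law of $x$ given $Z=z$ has density at most $\Gamma$ with respect to its law given $Z>j$.*

*Use $\xi=\bar\Psi$, assume the regularity conditions, and evaluate $W$ and $\rho$ at the root $\underline\delta$. Then the probability limit of $\hat\Delta$ is within $(1+\Gamma)\rho/(1-\rho)$ of $\Delta^W$.*

This covers logistic intercepts $\alpha_i+\gamma_{ij}$ whenever the $\gamma_{ij}$ are identically distributed across periods given $(\alpha_i,Z_i)$. Their variance, shape and serial dependence are otherwise unrestricted. By Theorem 2, the same estimator remains exactly consistent under A3 or A4.

## 7 Exact examples

Theorem 2 of Lee and Li (2026) states that log-link fixed-effects g-computation with a constant working effect is consistent under randomization. Its stated target is the constant effect or, more generally, the overlap-weighted period-average effect. The two scenarios below show that this does not hold in general.

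### 7.1 Scenario 1: a stepped-wedge CRT

Take four periods, three equally likely sequences, equal cluster-period sizes, no covariates and independent binary outcomes. In percentage points, let the untreated risks be $(12,31,10,10)$ and the effect be $21$ throughout. The observed risks, with sequences as rows, are
$$\begin{pmatrix}12&52&31&31\\12&31&31&31\\12&31&10&31\end{pmatrix}.$$

The profiled Poisson equations are linear in the outcomes, so their limit is the Poisson fit to this table. By strict concavity, this is the unique fit that matches the row, column and treated-cell totals.

Take row multipliers $(14,15,14)$, column multipliers $(36/43,\,2,\,1,\,93/86)$ and treatment multiplier $2$. They give row totals $(126,105,84)$, column totals $(36,114,72,93)$ and treated total $207$, as required. The overlap weights are equal in periods 2 and 3 and zero elsewhere. Hence g-computation converges to
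$$\frac{14+15+14}{3}\cdot\frac{2+1}{2}\cdot(2-1)=21.5\ne21.$$

The earlier proof treats fitted untreated means as independent of the sequence. They are not, because the fitted intercepts use post-treatment outcomes. Estimator (5) with the log link converges to $21$ for every target.

### 7.2 Scenario 2: a crossover trial

Without a baseline period, no estimator can repair the problem. Take a two-period crossover CQT with no treatment effect, independent binary outcomes and period effects $(0,\beta)$. Clusters treated first have intercept $\alpha_1$, and clusters treated second have intercept $\alpha_2$.

Each period has one treated and one untreated arm. The same four risks therefore also define a randomized trial, whose period-average effect is
$$\tfrac12\big[\{h(\alpha_2+\beta)-h(\alpha_2)\}-\{h(\alpha_1+\beta)-h(\alpha_1)\}\big].$$
An estimator consistent in both trials requires this quantity to vanish. Requiring this for all $\alpha_1,\alpha_2$ and small $\beta$ makes $h'$ constant. In this design, only the identity link can give both guarantees for the period-average effect.

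## 8 Discussion

The degree of $1/g'$ determines what a model-robust fixed-effects analysis can deliver in SW and PB designs. Degree at most one gives the average effect, and degree two gives a positively weighted effect. With any other link, the direction of the effect can be lost. For binary outcomes, the logit is therefore the only link from $(0,1)$ onto the real line that supports both guarantees, up to affine changes of the link. The price is a change of estimand that is exponentially small in the number of baseline individuals.

There are several limitations. First, inference is asymptotic in the number of clusters, and we have not studied small-sample performance by simulation. Second, the results concern bounded outcomes. Third, the classification requires validity for all small period effects, including a flat pre-treatment trend. With several pre-treatment periods whose effects are known to differ, further links may be usable. Fourth, efficiency is proved only for PB designs. Finally, in a CQT the link must still be correct and time-varying confounding must be absent. By Corollary 1, a cross-sectional logistic analysis must also measure the individual-level confounders that act on the logit scale.

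# Supplementary Materials

## A Proof of Lemma 1

(a) Admissibility gives $|C_{kl}|<1$, so $W_k>0$. The coefficient of $y$ in $e(R_l,y;\delta_{kl})$ is $1-C_{kl}$. Its coefficient in $\Psi_k$ is therefore
$$-\int_0^1\frac{d}{ds}\prod_l(1-s+sC_{kl})\,ds=1-\prod_lC_{kl}=W_k.$$

(b) We first show that, for admissible $\delta$ with $f_\delta(x)$ defined,
$$f_\delta(x)-x=\tau(\delta)\,v\{x,f_\delta(x)\}.\tag{8}$$
Fix $x$, and put $A=v(x)$, $B=v'(x)/2$ and $u(s)=f_s(x)-x$. Since $g(I)$ is an interval, $u(s)$ is defined between $0$ and $\delta$. We have
$$v(x,x+u)=A+Bu,\qquad \kappa=B^2-v_2A,\qquad u'=A+2Bu+v_2u^2,\qquad \tau'=1-\kappa\tau^2.$$
The function $r=u-\tau(A+Bu)$ satisfies $r(0)=0$ and
$$r'=(1-\tau B)(A+2Bu+v_2u^2)-(1-\kappa\tau^2)(A+Bu)=(B+v_2u-\kappa\tau)\,r.$$
Thus $r\equiv0$, which is (8).

For $\delta\ne0$, both $f_\delta(x)-x$ and $\tau(\delta)$ have the sign of $\delta$, so $v\{x,f_\delta(x)\}>0$. For $\delta=0$, this quantity is $v(x)>0$.

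Now let $x_l=h(\alpha+\theta^\top Q_l)$ and $y_k=h(\alpha+\theta^\top Q_k^*)$, so that $y_k=f_{\delta_{kl}}(x_l)$. Suppose $F$ is affine in each argument separately, with $\mathcal F$-measurable coefficients. Applying A4 successively to $Y_k(0),R_n,\dots,R_1$ gives
$$E[F\{R_1,\dots,R_n,Y_k(0)\}\mid\mathcal F]=F(x_1,\dots,x_n,y_k).$$
The functions $e$, $v(\cdot,\cdot)$ and $\Psi_k$ all have this form. By (8), $e(x_l,y_k;\delta_{kl})=0$ for every $l$. The three claims follow. $\square$

## B Proof of Theorem 2

Let $\bar\Psi^0=N^{-1}\sum_k\Psi_k\{Y_k(0)\}$. By Lemma 1(a), at every $\theta$ with admissible $\delta_{kl}$,
$$\frac{E_1\bar\Psi}{E_1\bar W}-\frac{E_0\bar\Psi}{E_0\bar W}=\Delta^W+\left(\frac{E_1\bar\Psi^0}{E_1\bar W}-\frac{E_0\bar\Psi^0}{E_0\bar W}\right).\tag{9}$$
The pair $(\bar\Psi^0,\bar W)$ is a function of untreated outcomes, sizes and covariates. Under A3 it is independent of $Z$, so the term in parentheses vanishes at every $\theta$. Under A4, both of its numerators vanish at the true $\theta$, by Lemma 1(b). In either case, the last coordinate of the unique root of $E\psi=0$ is $\Delta^W$.

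By condition 1, $\bar\Psi$ is bounded and $\bar W$ is bounded away from zero. We may therefore restrict the last two parameters in (6) to a large compact set. On this set, $\psi$ and its first two derivatives are bounded and continuous. The derivative of $E\psi$ is block triangular, with nonsingular diagonal blocks
$$P(Z>j)\,\partial_\theta E_0\xi,\qquad -P(Z>j)\,E_0\bar W,\qquad -P(Z=z)\,E_1\bar W.$$
Under these conditions, a sample root exists with probability tending to one, is consistent, and is asymptotically linear with influence function $-(E\dot\psi)^{-1}\psi$ (van der Vaart, 1998, Theorems 5.9, 5.41 and 5.42). The uniform law of large numbers for $\dot\psi$ and $\psi\psi^\top$ gives consistency of the sandwich estimator. Slutsky's theorem completes the proof. $\square$

*Condition 3 for (4).* Under A4, the true $\theta$ is a root by Lemma 1(b). Moreover,
$$-\partial_\theta E_0\xi=E_0\Big[\frac1{nN}\sum_{k,l}D_{kl}D_{kl}^\top\,\tau'(\theta^\top D_{kl})\,E\{v(R_l,Y_k)\mid\mathcal F\}\Big].$$
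Both scalar factors are positive. Under the stated rank condition, this matrix is positive definite throughout the convex parameter set. The root is therefore unique and has nonsingular derivative.

## C Proofs of Theorem 1 and Corollary 1

### C.1 Three lemmas

Throughout, $K\subset I$ is a nondegenerate compact interval with uniform law $U$. We decrease $b$, if necessary, so that $f_\beta$ is defined on $K$ for $|\beta|\le2b$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. It is multiplicative under composition.

**Lemma C1.** *Suppose that, for every $|\beta|\le b$, $f_\beta$ agrees on $K$ with a rational function of degree at most $d$. Then $v$ is a polynomial of degree at most two on $K$. If these rational functions are polynomials, then $v$ is affine on $K$.*

*Proof.* Choose an integer $p$ with $2^p>d$. For small $\beta$, the map $f_{p\beta}$ is the $p$-fold composition of $f_\beta$ near the midpoint of $K$, with all intermediate points in $K$. The identity then holds between the corresponding rational functions, so $(\deg f_\beta)^p\le d$. Since $f_\beta$ is nonconstant, its degree is one.

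A map of degree one preserves the cross-ratio
$$\frac{(x_1-x_3)(x_2-x_4)}{(x_1-x_4)(x_2-x_3)}$$
of any four distinct points of $K$. Replace each $x_i$ by $f_\beta(x_i)$ and take the logarithmic derivative at $\beta=0$. In divided-difference notation,
$$0=v[x_1,x_3]+v[x_2,x_4]-v[x_1,x_4]-v[x_2,x_3]=(x_1-x_2)(x_3-x_4)\,v[x_1,x_2,x_3,x_4].$$
All third divided differences vanish, so $v$ is a polynomial of degree at most two.

In the polynomial case, $f_\beta$ is affine for small $\beta$. Hence so is $v(x)=\lim_{\beta\to0}\{f_\beta(x)-x\}/\beta$. $\square$

**Lemma C2.** *Let $\phi_\eta(x)$ be a finite vector of functions $x^af_\eta(x)^c$ that includes the constant $1$. Suppose its entries are linearly independent on $K$ at $\eta=\beta$. For small $\epsilon$, there is a probability density $q_\epsilon=1+O(\epsilon)$ with respect to $U$ such that*
$$\int\phi_{\beta-\epsilon}\,q_\epsilon\,dU=\int\phi_{\beta+\epsilon}\,dU.$$

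*Proof.* Take $q_\epsilon=1+\lambda^\top\phi_{\beta-\epsilon}$, where
$$\lambda=\Big(\int\phi_{\beta-\epsilon}\phi_{\beta-\epsilon}^\top\,dU\Big)^{-1}\int(\phi_{\beta+\epsilon}-\phi_{\beta-\epsilon})\,dU.$$
The Gram matrix is invertible near $\epsilon=0$. Thus $\lambda=O(\epsilon)$, and $q_\epsilon>0$ for small $\epsilon$. The identity follows by substitution, and its constant coordinate shows that $q_\epsilon$ integrates to one. $\square$

**Lemma C3.** *Suppose A4 holds with binary outcomes, single-individual blocks, constant sizes and no covariates. Let $L_r(\alpha)=P(R=r\mid\alpha)$, and let $G$ be the law of $\alpha$ given $Z=z$. Suppose all laws satisfying A4 with the same $\theta$ and the same observed-data distribution have the same $\Delta^W$. Then*
$$h(\alpha+\beta_j)\sum_rW(r)L_r(\alpha)$$
*agrees $G$-almost surely with a linear combination of the $L_r$.*

*Proof.* Let $s$ be the residual from projecting the displayed function onto the span of the $L_r$ in $L^2(G)$. It is bounded, and it has mean zero because $\sum_rL_r=1$.

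For small $\epsilon$, modify only the clusters with $Z=z$:

- Draw $\alpha$ from $(1+\epsilon s)\,dG$, and then $R$ from $L_r(\alpha)$.
- Draw the later observed outcomes from their original conditional law given $(R,Z=z)$.
- Draw the unobserved $Y_k(0)$ as conditionally independent Bernoulli variables with mean $h(\alpha+\beta_j)$.

Complete the remaining potential outcomes in any way consistent with A2. Assumption A4 still holds. Orthogonality preserves the law of $R$, and hence the whole observed law. However, $\Delta^W$ changes by $-\epsilon\int s^2\,dG/E_1W$. Therefore $s=0$ almost surely. $\square$

### C.2 Sufficiency in Theorem 1(a) and (b)

Let $v$ have degree at most two, and choose $b$ so that $[-b,b]$ is admissible. Without covariates, write $\delta_l$ for $\delta_{kl}$. Fix an observed-data distribution.

Suppose first that it is generated by a law satisfying A4 with all $|\delta_l|\le b$. Lemma 1(b) gives
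$$\tau(\delta_l)=\frac{E_0[\bar Y-R_l]}{E_0[v(R_l,\bar Y)]},$$
with a positive denominator. Since $\tau$ is strictly increasing, all such laws have the same $\delta_l$. Use these values in (3). If there is no such law, use $\delta_l=0$.

For every law in $\mathcal M_b$ generating this distribution, the term in parentheses in (9) is zero. Hence $\Delta^W$ equals the left side of (9), which depends only on the observed law. This proves weight-robustness, and therefore sign-robustness. If $v$ is affine, then $W$ is constant, which proves average-robustness.

### C.3 Theorem 1(c) and necessity in (a)

Choose $K$ on which $v$ is not a polynomial of degree at most two. Let $d$ be the number of individual outcomes before period $z$, and $d'$ the number from period $z$ onward.

By Lemma C1, there is $|\beta|\le b$ for which $f_\beta$ is not rational of degree at most $d$ on $K$. The functions
$$x^af_\beta(x)^c,\qquad 0\le a\le d,\quad c\in\{0,1\},\tag{10}$$
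are then linearly independent. Let $q_\epsilon$ be the density given by Lemma C2.

*The two trials.* In both trials, the period effects are $0$ before period $z$ and $\beta$ thereafter. Treatment in sequences other than $z$ has no effect.

In trial $P_+$, let $x=h(\alpha)\sim U$ independently of $Z$. Given $x$, individuals are independent. Outcomes before period $z$ are Bernoulli$(x)$. Later outcomes are Bernoulli$\{f_\beta(x)\}$ without treatment and Bernoulli$\{f_{\beta+\epsilon}(x)\}$ under sequence $z$, coupled monotonically. This trial is randomized and beneficial, and it satisfies A4 for any blocks.

Define $P_-$ in the same way, with $-\epsilon$ in place of $\epsilon$ and with $x\sim q_\epsilon\,dU$ when $Z=z$. The observed laws of the two trials agree when $Z\ne z$.

*Matching the observed laws when $Z=z$.* Let $p_\pm(r,s)$ be the probabilities of earlier outcomes $r\in\{0,1\}^d$ and later outcomes $s\in\{0,1\}^{d'}$. Put $u=p_+-p_-$, which is $O(\epsilon)$. The conditional probability of $r$ given $x$ is a polynomial of degree $d$. Matching the moments (10) therefore gives
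$$\sum_su(r,s)=0,\qquad \sum_ss_k\,u(r,s)=0\quad\text{for all }r,k.\tag{11}$$

In $P_-$, add $u(r,s)/p_-(r)$ to the conditional probability of $s$ given $(x,r,Z=z)$, where $p_-(r)=\sum_sp_-(r,s)$. The original conditional probabilities and $p_-(r)$ are uniformly bounded away from zero. By (11), the result for small $\epsilon$ is a probability distribution with unchanged coordinate means $f_{\beta-\epsilon}(x)$. It is within $O(\epsilon)$ of independence, and the joint law of $(r,s)$ is now exactly $p_+$.

Finally, generate the untreated later outcomes from $s$ by changing each zero to one, independently, with probability
$$\frac{f_\beta(x)-f_{\beta-\epsilon}(x)}{1-f_{\beta-\epsilon}(x)}.$$
Their mean given $(x,r,Z=z)$ is $f_\beta(x)$. Thus the modified $P_-$ satisfies A4 and is harmful. In particular, the link is not sign-robust.

*The nowhere algebraic case.* We claim that, for some $|\beta|\le b$, the functions in (10) remain independent when $c$ ranges over $0,\dots,d'$.

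Otherwise, for each small $\beta\ne0$, there is a nonzero polynomial $F_\beta$ of total degree at most $d+d'$ with $F_\beta\{x,f_\beta(x)\}=0$ on $K$. The polynomial $(x,w)\mapsto F_\beta(x,x+\beta w)$ is nonzero and vanishes at $w=\{f_\beta(x)-x\}/\beta$. Normalize its coefficient vector to unit length, and take a convergent subsequence as $\beta\to0$. The limit is a nonzero polynomial vanishing at $\{x,v(x)\}$ for all $x\in K$, a contradiction.

Apply Lemma C2 to this larger family. Then $p_+=p_-$ without modification, so conditional independence is exact.

### C.4 Necessity in Theorem 1(b)

Suppose the link is average-robust. Fix any $K$, with $b$ sufficiently small. For each $|\beta|\le b$, apply Lemma C3 to $P_+$ with $\epsilon=0$ and $W=1$. This is legitimate because A4 for single-individual blocks of binary outcomes implies A4 for any blocks.

It follows that $f_\beta$ agrees almost everywhere on $K$ with a polynomial of degree at most $d$. By continuity, it agrees everywhere on $K$. Lemma C1 makes $v$ affine on every such $K$, and hence on $I$. $\square$

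### C.5 Proof of Corollary 1

If $v$ is affine, the equation $\partial_\delta f_\delta=v(f_\delta)$ shows that every $f_\delta$ is affine. Averaging over $H$ therefore commutes with $f_\delta$. Assumption A4 holds with $h(\alpha+\beta_1)=\int h(a+\beta_1)\,dH(a)$, and Theorem 1(b) applies.

Otherwise, by Lemma C1, there are $K$ and an arbitrarily small $\beta$ for which $1$, $x$ and $f_\beta(x)$ are linearly independent on $K$. Obtain $q_\epsilon$ for these three functions from Lemma C2. Construct $P_+$ and $P_-$ as in Section C.3, but draw a new $x$ independently for each individual.

Given $Z$, the observed outcomes in both trials are independent Bernoulli variables with the same means. One trial is beneficial and the other is harmful, so sign-robustness fails. $\square$

## D Proofs of Theorem 3 and Proposition 1

### D.1 Proof of Theorem 3(a)

Let $A=\bar Y(z)-\bar Y(0)$. Since $E_1[W(A-\Delta^W)]=0$,
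$$\Delta-\Delta^W=E_1[(1-W)(A-\Delta^W)].$$
The bound follows from $|1-W|=\rho$ and $|A-\Delta^W|\le2$. $\square$

### D.2 Proof of Theorem 3(b)

Put $u=e^{\alpha+\beta_j}$. The target mean is $u/(1+u)$, and the mean of $R_l$ is $x_l=u/(u+e^{\delta_l})$. Each
$$L_r=\prod_lx_l^{r_l}(1-x_l)^{1-r_l}$$
is rational in $u$. It is finite at $u=-1$ because every $\delta_l\ne0$.

By Lemma C3, $\frac{u}{1+u}\sum_rW'(r)L_r$ equals a linear combination of the $L_r$ at infinitely many values of $u$. The two rational functions are therefore identical. The second has no pole at $u=-1$, so
$$\sum_rW'(r)\,\pi(r)=0,\qquad\text{where }\pi(r)=L_r|_{u=-1}.$$

At $u=-1$ we have $1-2x_l=1/t_l$. Hence
$$\pi(r)=\prod_l\frac12\Big(1+\frac{1-2r_l}{t_l}\Big).$$
Since $|t_l|<1$, this gives
$$\sum_r\pi(r)=1,\qquad \sum_r|\pi(r)|=\frac1\rho,\qquad \operatorname{sign}\pi(r)=\operatorname{sign}\prod_lt_l(1-2r_l).$$

Rescale $W'$ so that its maximum and minimum are $1+c$ and $1-c$. Then
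$$1=\sum_r\{1-W'(r)\}\,\pi(r)\le c/\rho.$$
Thus $c\ge\rho$, which is the stated inequality. No $\pi(r)$ is zero, so equality forces $1-W'(r)=\rho\operatorname{sign}\pi(r)$ for every $r$. This is (7), which attains the bound. $\square$

### D.3 Proof of Theorem 3(c)

The observed data have finite support, and $\hat\Delta$ is a smooth function of their empirical distribution. By (9), this function equals $\Delta^W$ on both models. Hence $\hat\Delta$ is regular and asymptotically linear in both. Let $\varphi_0$ be its influence function, and $\varphi$ that of a competitor.

The influence function of a regular asymptotically linear estimator has covariance with a submodel score equal to the derivative of the estimand along that submodel (Tsiatis, 2006, Theorem 3.2). Thus $u=\varphi-\varphi_0$ has mean zero and is orthogonal to every score in either model.

First, tilt the observed law by $1+\epsilon s$, where $E[s\mid R,Z]=0$. This keeps $R$ independent of $Z$. Any such law arises from a randomized PB trial: draw $R$, then draw a follow-up vector for each arm from its conditional law, and then draw $Z$ independently. Choosing $s=u-E[u\mid R,Z]$ shows that $u$ is a function of $(R,Z)$.

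Second, tilt the law of $(\alpha,Z)$ by $1+\epsilon s(\alpha,Z)$, with $s$ bounded and of mean zero. This preserves A4. Choosing $s=E[u\mid\alpha,Z]$ shows that $E[u\mid\alpha,Z]=0$.

Given $(\alpha,Z)$, the total $T=\sum_lR_l$ is binomial, and $R$ is uniform over vectors with that total. Therefore $\tilde u=E[u\mid T,Z]$ also has mean zero given $(\alpha,Z)$. In each arm, this mean is a polynomial in the baseline risk with infinitely many zeros. The binomial probabilities are linearly independent polynomials, so $\tilde u=0$.

Both $\varphi_0$ and the observed law are invariant to permutations of $R$. Hence $E[\varphi_0\mid R,Z]$ depends only on $(T,Z)$, and
$$E[u\varphi_0]=E\big[u\,E(\varphi_0\mid R,Z)\big]=E\big[\tilde u\,E(\varphi_0\mid R,Z)\big]=0.$$
Therefore $\operatorname{Var}\varphi=\operatorname{Var}\varphi_0+\operatorname{Var}u\ge\operatorname{Var}\varphi_0$. $\square$

### D.4 Proof of Proposition 1

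By Lemma 1(a),
$$\Psi_k(y)=\Psi_k\{f_{\underline\delta}(x)\}+W\{y-f_{\underline\delta}(x)\}.$$
The first term has mean zero given $(x,x^*,Z)$, by (8) and conditional independence of the $R_l$. Thus, for $c=0,1$,
$$E_c\bar\Psi^0=E_c\big[W\{f_\beta(x^*)-f_{\underline\delta}(x)\}\big].$$

We have $|W-1|=\rho$, and $x^*$ has the same law as $x$ within each group. So $E_c\bar\Psi^0$ is within $\rho$ of
$$B_c=E_c[f_\beta(x)-f_{\underline\delta}(x)].$$
The root satisfies $E_0\bar\Psi^0=0$, which gives $|B_0|\le\rho$. The function $f_\beta-f_{\underline\delta}$ has constant sign, so $|B_1|\le\Gamma|B_0|$. Hence $|E_1\bar\Psi^0|\le(1+\Gamma)\rho$. Substituting into (9) and using $E_1W\ge1-\rho$ completes the proof. $\square$
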